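# Fully Aligned Confidence for AI-Assisted Decision Making with Polylogarithmic Communication

Claude

*Autonomous unpublished manuscript*

## Abstract

A decision maker can take a classifier's confidence value at face value only if it remains calibrated given everything she knows. The value exhausts the classifier's information only if it also remains calibrated given the classifier's features. We call a value with both properties *fully aligned*. The known way to produce one is a Bayesian agreement protocol, which takes on the order of $1/\varepsilon^2$ messages to reach error $\varepsilon$.

We first show that interaction is unavoidable: a single report by the decision maker must contain $\Omega(1/\varepsilon)$ bits. We then show that a short adaptive dialogue needs only $O(\log^2(1/\varepsilon))$ bits, for every data distribution. With $r$ rounds the cost is $\varepsilon^{-\Theta(1/r)}$, up to logarithmic factors.

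As a consequence, three or more Bayesian agents with private channels, or two with an uninformed helper, can agree to within $\varepsilon$ using $\mathrm{polylog}(1/\varepsilon)$ bits under every common prior. This improves exponentially on the bound of Aaronson (2005). For two unaided agents, we obtain a logarithmic bound for agreeing on a binary decision.

## 1 Introduction

A physician who consults a risk model usually knows things that the model does not, and the model exploits patterns that she cannot. A confidence value that is calibrated over the whole population may therefore be miscalibrated given what she knows. She must then work out when to discount it.

Corvelo Benz and Gomez Rodriguez [1] showed that this difficulty is real. With a perfectly calibrated classifier, every policy that is monotone in the two parties' confidence values may be suboptimal. Their remedy is to elicit the decision maker's confidence and to multicalibrate [2] the classifier with respect to it. This settles the matter for policies that use only the two confidence values. However, the decision maker keeps the evidence behind her confidence, and the classifier's output may change what that evidence means.

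The established way to account for all of her evidence is to keep talking. If the parties exchange posterior probabilities, they eventually agree [3], and Aaronson [4] showed that $O(1/\varepsilon^2)$ messages bring them within $\varepsilon$ of each other. His lower bound is only $\Omega(\log(1/\varepsilon))$ bits, and he asked whether the gap can be closed. Recent protocols for human-AI collaboration [5, 6] inherit the polynomial dependence on $1/\varepsilon$. We ask how much communication is really needed to produce a confidence value that the decision maker has no reason to correct.

**Our contributions.** We start by defining *full alignment*. It requires calibration given the decision maker's entire view of the interaction, and calibration given the classifier's features. We show that the one-report design of [1] cannot achieve it cheaply: any single report needs $\Omega(1/\varepsilon)$ bits, and $r$ rounds need $\Omega(\varepsilon^{-1/(2r-1)}/r^2)$ bits.

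Our main result is that, for every distribution, $r$ rounds and $O(r\,\varepsilon^{-1/r}\log(1/\varepsilon))$ bits suffice. In particular, $O(\log^2(1/\varepsilon))$ bits suffice. The two bounds determine the cost of a single report up to a logarithmic factor. They also show that $\Theta(\log(1/\varepsilon)/\log\log(1/\varepsilon))$ rounds are necessary and sufficient for polylogarithmic cost. The method extends to multi-categorical decisions and to sequential settings with no known distribution.

Finally, we return to Aaronson's problem, in which every agent conditions on everything she has seen. For three or more agents with private channels, we reduce the cost from polynomial to polylogarithmic in $1/\varepsilon$, under every prior. The same holds for two agents with a helper or with correlated randomness dealt in advance. We do not settle the case of two unaided agents, except when they only need to agree on a binary decision.

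**Further related work.** The effect of alignment on how quickly a decision maker learns is studied in [7]. Calibrated conversations and efficient collaborative communication are studied in [8, 9].

Several of our ingredients are classical. Forecasting at a sign change of a test function, with randomization between adjacent values, is the basis of defensive forecasting and online multicalibration [10–13]. Those methods give guarantees on average over time. Our fixed point is a form of noisy rational expectations equilibrium [14, 15]. We also use the stationary-distribution argument for swap regret [16], round elimination [17], and the replacement of a mediator by secure computation [18–20]. The new step is to compute such an equilibrium by a short search *whose questions reveal nothing beyond its outcome*. This is what lets the guarantee survive conditioning on the conversation.

## 2 A Communication Model of AI-Assisted Decision Making

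The classifier observes features $X$, the decision maker observes features $V$, and $Y\in\{0,1\}$ is the label of interest. We read $V$ as all the information that she is able to use. The features take values in arbitrary finite sets, and the joint distribution of $(X,V,Y)$ is arbitrary. No communication bound below depends on the sizes of these sets.

In an *$r$-round protocol*, the decision maker sends a report and the classifier replies, $r$ times in turn. The last reply is a confidence value $B\in[0,1]$. The protocol may depend on the distribution and may be randomized. Its *cost* is the largest number of bits exchanged before $B$ is announced. The design of [1] is a one-round protocol whose report is the decision maker's confidence $H$.

The decision maker's *view* $W$ consists of $V$, her random bits, all messages, and $B$.

**Definition (Full alignment).** A protocol is *$\varepsilon$-fully aligned* if
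$$
\mathbb E\big|\mathbb E[Y\mid W]-B\big|\;+\;\mathbb E\big|\mathbb E[Y\mid X,B]-B\big|\;\le\;\varepsilon. \tag{1}
$$

The first term says that $B$ is her posterior after the conversation. The second says that the classifier's features contain nothing further with which to correct $B$. Either term alone can be made zero by announcing one party's posterior, so the difficulty lies in controlling both.

The definition is asymmetric. The decision maker remembers the whole conversation, whereas the classifier is audited on its features and its output, and not on the reports it received. Section 6 removes this asymmetry.

We also allow a panel of $m$ decision makers with features $V_1,\dots,V_m$, each with a private channel to the classifier. The first term of (1) is then summed over their views.

## 3 Impossibility of Full Alignment with Few Short Reports

Suppose the classifier knows a coarse risk level, and the decision maker knows a small correction for each possible level. Once she sees the confidence value, she learns which correction applies. To prevent a disagreement with a single report, she would have to send most of her corrections in advance. Nesting this example gives the following result. All proofs are in Appendix A.

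**Theorem 1.** *Let $r\ge1$ and $\varepsilon\in(0,1/4)$. There is a distribution with $X$ and $V$ independent under which every $\varepsilon$-fully aligned $r$-round protocol has cost at least*
$$
\frac{1}{64r^2}\left\lfloor \tfrac12\,(32\varepsilon)^{-1/(2r-1)}\right\rfloor .
$$
*There is also a distribution under which every $\varepsilon$-fully aligned protocol, with any number of rounds, has cost at least $\log_2(1/\varepsilon)-O(1)$.*

Thus no way of recalibrating the classifier on a confidence report of $O(\log(1/\varepsilon))$ bits achieves full alignment in general. Moreover, polylogarithmic cost requires $\Omega(\log(1/\varepsilon)/\log\log(1/\varepsilon))$ rounds.

## 4 AI-Assisted Decision Making Under Full Alignment

Consider a finite set of decisions and a utility $u(t,y)\in[0,1]$. Write $u(t,b)=b\,u(t,1)+(1-b)\,u(t,0)$. The *face-value policy* takes a decision $t^*(B)\in\arg\max_t u(t,B)$. For binary decisions it thresholds $B$, so the decision maker has nothing to learn.

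**Proposition 2.** *Under an $\varepsilon$-fully aligned protocol, for every utility, the face-value policy is within $2\varepsilon$ of the best policy that uses $W$ and of the best policy that uses $(X,B)$. Conversely, if either term of (1) equals $\delta$, then for some utility with binary decisions a policy of the corresponding kind beats the face-value policy by at least $\delta^2/2$.*

Full alignment is therefore both necessary and sufficient for the face-value policy to be safe under all utilities. By Jensen's inequality, it also gives calibration conditional on *every* confidence function $H=f_H(V)$ at once.

It can be added to any other protocol at a loss of at most $2\varepsilon$ in utility. One runs that protocol first and appends its transcript to both $X$ and $V$. For example, after a report of $H$, the resulting $B$ is as useful as $P(Y=1\mid X,H)$, up to $2\varepsilon$.

## 5 Achieving Full Alignment via Market Clearing

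Let $n=w^r$ with $w\ge2$, and consider the grid $p_i=i/(n-1)$ for $0\le i<n$. Think of $p_i$ as the price of a bet that pays $Y$. Each party has a signed *stake* at every price, and $s_i$ denotes the total stake at $p_i$. We look for a price at which the stakes cancel.

**The clearing rule.** Start with the block of indices $[a,b]=[0,n-1]$. While $a<b$, do the following.

1. Split the block into $w$ equal consecutive blocks. Let $[a',b']$ be the first of them with $b'=b$ or $s_{b'}\le0$.
2. If $a'=a$ or $s_{a'}\ge0$, continue with $[a',b']$.
3. Otherwise $s_{a'-1}>0>s_{a'}$. Draw $I\in\{a'-1,a'\}$ with the probabilities for which $\mathbb E[s_I]=0$, and stop.

If a single index is reached, let $I$ be that index. The stakes need not be monotone in the price.

**Lemma 3.** *For all $s\in\mathbb R^n$ and $y\in[0,1]$, the clearing rule satisfies*
$$
\mathbb E\,[s_I\,(y-p_I)]\le \frac{\|s\|_\infty}{n-1}.
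$$

**The protocol.** In each round, the decision maker reports her stakes at the first and last index of each of the $w$ sub-blocks of the current block. The classifier adds its own stakes and a little private noise, applies one step of the rule, and names the next block.

If the rule stops early in step 3, the classifier does not say so. It continues to name the blocks that contain $I$ and ignores the remaining reports. Finally it outputs $B=p_I$.

The classifier's messages are thus exactly the base-$w$ digits of $I$. This matters, because an ordinary bisection would also tell the decision maker on which side of $I$ the sign change lay. That information could change her posterior.

It remains to choose the stakes. We take them to be a fixed point at which each party bets optimally, given its features and the resulting price. Each party's expected profit then equals its term in (1). By Lemma 3, the profits sum to nearly zero.

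**Theorem 4 (Main result).** *Let $\varepsilon\in(0,1/2)$, $m\ge1$ and $1\le r\le\log_2(m/\varepsilon)$. For every distribution of $(X,V_1,\dots,V_m,Y)$, there is an $\varepsilon$-fully aligned $r$-round protocol in which each decision maker exchanges*
$$
O\!\left(r\,(m/\varepsilon)^{1/r}\log(m/\varepsilon)\right)
$$
*bits with the classifier. In particular, $O(\log^2(m/\varepsilon))$ bits suffice. The same holds for any label $Y\in[0,1]$.*

**Multi-categorical decisions.** If the classifier displays a recommendation in place of a confidence value, a different clearing rule handles arbitrary labels in one round.

**Theorem 5.** *Consider any label space, $k$ decisions, a utility with values in $[0,1]$, and $\varepsilon\in(0,1/2)$. For every distribution, there is a protocol in which each of $m$ decision makers sends one report of $O(k^2\log(km/\varepsilon))$ bits and the classifier announces a decision $T$. No decision maker can gain more than $\varepsilon$ in expected utility by overriding $T$ using her view. Neither can any policy that uses $(X,T)$.*

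**Unknown distributions.** When cases arrive sequentially, the stakes can be learned. Suppose each of the $M=m+1$ parties has a class $\mathcal C_a$ of at most $K$ groups, that is, $\{0,1\}$-valued functions of its own features. The features $v_{a,\tau}$ and the label $y_\tau$ of case $\tau$ may be chosen adversarially, given the earlier cases.

**Theorem 6.** *For $N\ge2$ cases, there is a protocol with $O(\log^2 N)$ bits per decision maker per case, and running time polynomial in $M$, $N$ and $K$, such that*
$$
\mathbb E\sum_{a}\sum_{p}\max_{c\in\mathcal C_a}\Big|\sum_{\tau:\,B_\tau=p}c(v_{a,\tau})\,(y_\tau-p)\Big|
=O\!\left(M N^{2/3}\log^{1/3}(2K)\right).
$$

This is a distributed implementation of the standard reduction from multicalibration to online learning [12, 13]. The exponent $2/3$ cannot be improved even if all features are pooled [21].

## 6 Bayesian Agreement with Polylogarithmic Communication

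We now treat all parties alike, as in the multi-agent model of [4]. Agents share a prior, hold finite-valued signals, and send messages over private pairwise channels. Agent $a$ conditions on her entire view $W_a$.

In the protocol of Section 5, the only step that needs hiding is a small computation on a few short numbers. The positions at which the agents look up their stakes can be public, since the outcome determines them. Secure computation is therefore cheap.

**Theorem 7.** *Let $M\ge3$ and $\varepsilon\in(0,1/2)$. For every prior over $M$ signals and a label $Y\in[0,1]$, there is a protocol with $\mathrm{poly}(M,\log(1/\varepsilon))$ bits of total communication whose common output $B$ satisfies*
$$
\sum_{a=1}^M\mathbb E\big|\mathbb E[Y\mid W_a]-B\big|\le\varepsilon .
$$
*The same holds for $M=2$ if the agents are dealt correlated random bits in advance, independently of the prior and the signals.*

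The agents are computationally unbounded and forget nothing, and no cryptographic assumption is used. Some agents may have no signal, so two agents can enlist an uninformed helper.

Applying the theorem with error $\varepsilon\delta$ and using Markov's inequality, all posteriors lie within $\varepsilon$ of one another with probability at least $1-\delta$. For fixed $M$, the cost is $\mathrm{polylog}(1/(\varepsilon\delta))$ bits, compared with $O(1/(\delta\varepsilon^2))$ messages in [4].

For two unaided parties, a different argument handles binary decisions.

**Theorem 8.** *Consider two decisions, a utility with values in $[0,1]$, and $\varepsilon>0$. For every distribution, there is a deterministic protocol in which the classifier sends one of at most $2/\varepsilon+2$ messages and the decision maker replies with a decision. Neither party can gain more than $\varepsilon$ by overriding that decision using its own features and the whole transcript.*

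The greedy construction behind Theorem 8 resembles the decision lists used in multi-group learning [22].

## 7 Discussion and Limitations

**Two unaided agents.** We leave open whether two agents with perfect recall, and with neither a helper nor correlated randomness, can agree on a probability using $\mathrm{polylog}(1/\varepsilon)$ bits. Theorem 4 shows that a mutually calibrated value is cheap to compute. A polynomial lower bound would therefore have to come from what the computation leaks.

**Computation.** Theorems 4, 5 and 7 bound communication. Their stakes come from Brouwer's theorem, and we do not claim that they can be found efficiently. Theorem 6 is efficient, but its guarantee is an average over cases and concerns fixed classes of groups.

**Remaining gaps.** For $r\ge2$ rounds, the exponent of $1/\varepsilon$ lies between $1/(2r-1)$ and $1/r$. With unrestricted rounds, the cost lies between $\log(1/\varepsilon)$ and $\log^2(1/\varepsilon)$. For multi-class labels, we treat recommendations but not vectors of confidence values.

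**Human behavior.** We assume that all parties follow the protocol. The stakes are precise numbers, which in practice would be computed by software acting for the decision maker. We have not tested the protocol with human subjects.

## 8 Conclusions

We have studied the communication needed for a confidence value that is calibrated given all of a decision maker's information and all of a classifier's features. One report must be polynomially long, whereas an adaptive dialogue can be polylogarithmically short, for every distribution. The same construction gives exponentially cheaper Bayesian agreement among three or more agents.

## Appendix A. Proofs

### A.1 Additional Lemmas

The first lemma turns any clearing rule into a guarantee for all parties.

**Lemma 9 (Equilibrium stakes).** *Let $M$ parties have signals $V_a$ in finite sets $\mathcal V_a$, and let $\Theta$ be $[-1,1]$ or $[0,1]$. Let $g(i,y)\in[-1,1]^J$ list the payoffs of $J$ bets, where $i$ ranges over a finite set of outcomes. Let $S$ be the set of sums of $M$ vectors in $\Theta^J$ and one vector in $[0,1]^J$. Suppose a measurable rule $\pi$ assigns to each $s\in S$ a distribution over outcomes such that*
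$$
\sum_i\pi_i(s)\,\langle s,g(i,y)\rangle\le\kappa\qquad\text{for all } y. \tag{2}
$$
*Let $\varepsilon\in(0,1)$ and $\sigma=\varepsilon/(4J)$, and let $\gamma$ be the largest power of two not exceeding $\varepsilon\sigma/(8M^2J^2)$.*

*Then there are maps $\theta_a:\mathcal V_a\to(\Theta\cap\gamma\mathbb Z)^J$ with the following property. If $\xi$ is independent and uniform on $[0,\sigma]^J$, and $I$ is drawn from $\pi\big(\sum_a\theta_a(V_a)+\xi\big)$, then*
$$
\sum_{a=1}^M\ \max_{\varphi:\mathcal V_a\to\Theta^J}\mathbb E\,\langle\varphi(V_a),g(I,Y)\rangle\le\kappa+\varepsilon/2. \tag{3}
$$

*Proof.* We smooth the rule, find a fixed point, and round it.

*Smoothing.* For a sum $s$ of $M$ vectors in $\Theta^J$, put $\bar\pi(s)=\mathbb E\,\pi(s+\xi)$. The laws of $s+\xi$ and $s'+\xi$ have total variation distance at most $\|s-s'\|_1/\sigma$. Hence
$$
\|\bar\pi(s)-\bar\pi(s')\|_1\le2\|s-s'\|_1/\sigma. \tag{4}
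$$
Applying (2) at $s+\xi$ and using $|\langle\xi,g\rangle|\le J\sigma$ gives
$$
\sum_i\bar\pi_i(s)\,\langle s,g(i,y)\rangle\le\kappa+\varepsilon/4. \tag{5}
$$

*Fixed point.* Let $\mathcal K$ be the finite-dimensional cube of all profiles $\theta=(\theta_a(v))_{a,v}$ with $\theta_a(v)\in\Theta^J$. Write $s_\theta=\sum_a\theta_a(V_a)$, and define a vector $R(\theta)$ of the same shape as $\theta$ by
$$
R(\theta)_{a,v}=\mathbb E\Big[\mathbf 1\{V_a=v\}\sum_i\bar\pi_i(s_\theta)\,g(i,Y)\Big].
$$
The left side of (3), evaluated at a profile $\theta$, equals $\max_{\varphi\in\mathcal K}\langle\varphi,R(\theta)\rangle$.

By (4), $R$ is continuous. By Brouwer's theorem, the map $\theta\mapsto\mathrm{Proj}_{\mathcal K}(\theta+R(\theta))$ has a fixed point $\theta^*$. The defining inequality of the Euclidean projection gives $\langle\varphi-\theta^*,R(\theta^*)\rangle\le0$ for all $\varphi\in\mathcal K$. Therefore, by (5),
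$$
\max_{\varphi\in\mathcal K}\langle\varphi,R(\theta^*)\rangle
=\langle\theta^*,R(\theta^*)\rangle
=\mathbb E\sum_i\bar\pi_i(s_{\theta^*})\,\langle s_{\theta^*},g(i,Y)\rangle
\le\kappa+\varepsilon/4 .
$$

*Rounding.* Round every entry of $\theta^*$ down to a multiple of $\gamma$, and call the result $\theta$. Then $\theta\in\mathcal K$ and $\|s_\theta-s_{\theta^*}\|_1\le MJ\gamma$. By (4),
$$
\|R(\theta)-R(\theta^*)\|_1\le MJ\cdot 2MJ\gamma/\sigma\le\varepsilon/4 .
$$
Since $\|\varphi\|_\infty\le1$ on $\mathcal K$, inequality (3) follows. ∎

The second lemma is a standard round elimination argument [17], which we include for completeness. Consider a complete $w$-ary tree of depth $d$. Each internal node carries a uniformly random pointer to one of its children, and each leaf carries a uniformly random bit, all independently. The decision maker owns the leaves, and ownership alternates from level to level. The *target* is the bit reached by following the pointers from the root.

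**Lemma 10 (Pointer jumping).** *Suppose the parties alternate $d$ messages of at most $c$ bits each, starting with the party that does not own the root. Then the classifier guesses the target with probability at most $1/2+d\sqrt{c/w}$.*

*Proof.* We use induction on $d$. For $d=0$, the target is independent of everything the classifier knows.

For $d\ge1$, fix the random bits of the protocol so as to maximize its success probability. The first sender's input consists of independent blocks $U_1,\dots,U_w$, one for each subtree of the root. Her message $\Gamma$ therefore satisfies $\sum_z I(U_z;\Gamma)\le c$, where $I(\cdot\,;\cdot)$ is mutual information in bits. The root pointer $Z$ is uniform and independent of her input. By Pinsker's and Jensen's inequalities, the law of $U_Z$ given $(Z,\Gamma)$ is within $\sqrt{c/w}$ of uniform in expected total variation distance.

Given $(Z,\Gamma)$, the two inputs are still independent. Replace the law of $U_Z$ by the uniform law. Let each party privately sample its other blocks from their conditional law, arbitrarily if that law is undefined. This changes the overall success probability by at most $\sqrt{c/w}$.

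For each value of $(Z,\Gamma)$, what remains is a protocol for a tree of depth $d-1$ with $d-1$ messages. Its first speaker does not own the new root, so the induction hypothesis applies. ∎

### A.2 Proof of Theorem 1

**Construction.** Let $d=2r-1$ and $w=\lfloor\frac12(32\varepsilon)^{-1/d}\rfloor$. We may assume $w\ge1$. Let $X$ and $V$ be the inputs of Lemma 10. Since $d$ is odd, the classifier owns the root.

Associate $[0,1]$ with the root, and partition the interval of each internal node equally among its children. Split the interval of each leaf into two halves, indexed by its bit. The inputs then select nested intervals
$$
[0,1]=L_0\supseteq L_1\supseteq\dots\supseteq L_{d+1},
$$
where $L_{d+1}$ has length $1/(2w^d)$. Let $f$ be its midpoint, and set $P(Y=1\mid X,V)=f$.

**Full alignment forces $B$ to follow the pointers.** Put
$$
e_j=\mathbb E\big[|f-B|\,\mathbf 1\{B\notin L_j\}\big],
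$$
so that $e_0=0$. For $1\le j\le d+1$, define a test $\phi_j$ as follows. Take the node of depth $j-1$ whose interval contains $B$, and the subinterval selected by that node's pointer or bit. Let $\phi_j$ be $+1$, $0$ or $-1$ according to whether $B$ lies to the left of, inside, or to the right of that subinterval.

The test depends only on $B$ and on one party's features. So (1) gives
$$
\mathbb E[\phi_j\,(f-B)]=\mathbb E[\phi_j\,(Y-B)]\le\varepsilon .
$$
If $B\in L_{j-1}$, the selected subinterval is $L_j$, which contains $f$. In that case $\phi_j\,(f-B)=|f-B|\,\mathbf 1\{B\notin L_j\}$. Otherwise $\phi_j\,(f-B)\ge-|f-B|$. Hence
$$
(e_j-e_{j-1})-e_{j-1}\le\varepsilon ,
$$
and by induction $e_{d+1}\le2^{d+1}\varepsilon$.

If $B\notin L_{d+1}$, then $|f-B|\ge1/(4w^d)$. Therefore
$$
P(B\notin L_{d+1})\le8(2w)^d\varepsilon\le1/4 .
$$

**Conclusion.** The classifier computes $B$ after $d$ messages, so it can guess the target with probability at least $3/4$. By Lemma 10, the cost $c$ satisfies $d\sqrt{c/w}\ge1/4$. Thus $c\ge w/(16d^2)\ge w/(64r^2)$.

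**Unrestricted rounds.** Let $X$ be constant and $n=\lfloor1/(4\varepsilon)\rfloor$. Let $V$ be uniform on the midpoints of $n$ equal subintervals of $[0,1]$, with $P(Y=1\mid V)=V$. Then (1) gives $\mathbb E|V-B|\le\varepsilon$, so the classifier identifies $V$ with probability at least $1-2n\varepsilon\ge1/2$. After $c$ bits it can do so with probability at most $2^c/n$. Hence $c\ge\log_2n-1$. ∎

### A.3 Proof of Proposition 2

Let $Z$ be either $W$ or $(X,B)$, and let $q=\mathbb E[Y\mid Z]$. For any policy $T$ that uses $Z$,
$$
|\mathbb E\,u(T,Y)-\mathbb E\,u(T,B)|=|\mathbb E\,u(T,q)-\mathbb E\,u(T,B)|\le\mathbb E|q-B|\le\varepsilon .
$$
Apply this to $T$ and to $t^*(B)$, and use $u(T,B)\le u(t^*(B),B)$. This proves the first claim.

For the converse, let $u_c(1,y)=y$ and $u_c(0,y)=c$. Thresholding $q$ at $c$ beats thresholding $B$ at $c$ by $|q-c|$ whenever $c$ lies strictly between $q$ and $B$, and it never does worse. Averaged over $c$ uniform on $[0,1]$, the gain is $\frac12\mathbb E(q-B)^2\ge\delta^2/2$. Some $c$ attains at least this average. ∎

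### A.4 Proof of Lemma 3

Every block $[a,b]$ visited by the rule satisfies
$$
(a=0\ \text{ or }\ s_a\ge0)\qquad\text{and}\qquad(b=n-1\ \text{ or }\ s_b\le0).
$$
This holds initially, and steps 1 and 2 preserve it.

Suppose the rule reaches a single index $i$. If $0<i<n-1$, then $s_i=0$. If $i=0$, then $s_i\le0\le y-p_i$. If $i=n-1$, then $s_i\ge0\ge y-p_i$. In each case $s_i(y-p_i)\le0$.

Suppose instead that the rule stops in step 3, and let $i=a'-1$. The preceding sub-block was not chosen in step 1, so indeed $s_i>0>s_{i+1}$. The probabilities of the two indices satisfy $\pi_is_i+\pi_{i+1}s_{i+1}=0$. Hence
$$
\mathbb E[s_I(y-p_I)]=\pi_is_i\,(p_{i+1}-p_i)\le\frac{\|s\|_\infty}{n-1}.\qquad∎
$$

### A.5 Proof of Theorem 4

Treat the classifier as one of $M=m+1$ parties, with signal $X$. Let $w=\lceil(7m/\varepsilon)^{1/r}\rceil$ and $n=w^r$. Then
$$
w\le14(m/\varepsilon)^{1/r}\qquad\text{and}\qquad 7m/\varepsilon\le n\le2^r\cdot7m/\varepsilon\le7(m/\varepsilon)^2 .
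$$

**Calibration.** Apply Lemma 9 with $\Theta=[-1,1]$, $J=n$, the payoffs $g_j(i,y)=\mathbf 1\{i=j\}(y-p_i)$, and the clearing rule. Every $s\in S$ has $\|s\|_\infty\le m+2$. By Lemma 3, condition (2) holds with $\kappa=(m+2)/(n-1)\le\varepsilon/2$.

Let $B=p_I$. The maximum in (3) is attained by taking $\varphi_i(v)$ to be the sign of $\mathbb E[Y\mid V_a=v,I=i]-p_i$. So (3) reads
$$
\mathbb E\big|\mathbb E[Y\mid X,B]-B\big|+\sum_{a=1}^m\mathbb E\big|\mathbb E[Y\mid V_a,B]-B\big|\le\varepsilon. \tag{6}
$$

**Implementation.** The classifier draws $\xi$ privately and runs the protocol of Section 5 on $s=\sum_a\theta_a(V_a)+\xi$. Each step of the rule reads $s$ only at the first and last indices of the current sub-blocks, and the stakes there have just been reported. After an early stop, $I$ lies in the current block, so the classifier can continue by naming the blocks that contain it. The output therefore has exactly the law used in Lemma 9.

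**Views.** The classifier's messages are determined by $I$. The reports of decision maker $a$ are deterministic functions of $V_a$ and those messages. So her view carries the same information as $(V_a,B)$, and (6) is the required full alignment.

**Cost.** In each of the $r$ rounds, a decision maker sends at most $2w$ stakes and receives $\lceil\log_2w\rceil$ bits. Each stake takes $O(\log(1/\gamma))=O(\log(m/\varepsilon))$ bits. Nothing above used more about the label than $Y\in[0,1]$. ∎

### A.6 Proof of Theorem 5

Apply Lemma 9 with $M=m+1$ and $\Theta=[0,1]$. The outcomes are the $k$ decisions. The bets are indexed by ordered pairs of decisions, with
$$
g_{(t,t')}(i,y)=\mathbf 1\{i=t\}\,\big(u(t',y)-u(t,y)\big).
$$
Given $s\ge0$, let $\pi(s)$ be a stationary distribution of the continuous-time Markov chain with rates $s_{(t,t')}$. For definiteness, take the limit law from the uniform initial distribution, which is measurable in $s$. Stationarity gives, for every $y$,
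$$
\sum_{t,t'}\pi_t(s)\,s_{(t,t')}\,\big(u(t',y)-u(t,y)\big)=0 .
$$
So (2) holds with $\kappa=0$.

Each decision maker sends her $k^2$ stakes, and the classifier announces $T=I$. Her view is equivalent to $(V_a,T)$. The gain of an override $\rho(V_a,T)$ equals $\mathbb E\langle\varphi(V_a),g(T,Y)\rangle$ for $\varphi_{(t,t')}(v)=\mathbf 1\{\rho(v,t)=t'\}$. The same holds for overrides that use $(X,T)$. Each maximum in (3) is nonnegative, so each is at most $\varepsilon$. ∎

### A.7 Proof of Theorem 6

If $N\le\log(2K)$, the trivial bound $MN$ suffices. Otherwise let $n\ge2$ be a power of two within a constant factor of $(N/\log(2K))^{1/3}$.

For each index $i$, party $a$ runs exponential weights over the signed groups $\pm c$ with $c\in\mathcal C_a$. This copy is updated only on the $N_i$ cases with $I_\tau=i$, with gains $\pm c(v_{a,\tau})(y_\tau-p_i)$. The party's stake $\theta_{a,\tau}(i)$ is the weighted average of the values $\pm c(v_{a,\tau})$.

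With a time-varying learning rate, each copy has regret $O(\sqrt{N_i\log(2K)})$ on every sequence [23, Theorem 2.3]. Summing over $i$ and using the Cauchy–Schwarz inequality, the error of party $a$ is at most
$$
\sum_\tau\theta_{a,\tau}(I_\tau)\,(y_\tau-B_\tau)+O\big(\sqrt{nN\log(2K)}\big).
$$

On each case, run the protocol with $w=2$, no noise, and stakes rounded to multiples of $1/n$. This takes $O(\log^2n)$ bits per decision maker. Condition on the earlier cases and on the current features and label. Lemma 3 then gives
$$
\mathbb E\sum_a\theta_{a,\tau}(I_\tau)\,(y_\tau-B_\tau)\le\frac{M}{n-1}+\frac Mn .
$$
The expected total error is thus $O\big(MN/n+M\sqrt{nN\log(2K)}\big)$, which is the stated bound. ∎

### A.8 Proof of Theorem 7

We use the following result on secure computation.

> **Fact** [18, 19]. Let $M\ge3$ parties have private pairwise channels and follow the protocol. A Boolean circuit of size $C$ on their joint inputs can be evaluated with $C\cdot\mathrm{poly}(M)$ bits, so that all parties learn the output and the law of each single party's view depends only on her own input and the output. The same holds for two parties who are dealt input-independent multiplication triples, with each party's share counted in her view.

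**Stakes.** Let $w=2$, and let $n=2^r$ be the smallest power of two with $n\ge1+4(M+1)/\varepsilon$. Apply Lemma 9 as in Section A.5, with $\varepsilon/2$ in place of $\varepsilon$. This gives stakes for which
$$
\sum_a\mathbb E\big|\mathbb E[Y\mid V_a,I]-p_I\big|\le\varepsilon/2. \tag{7}
$$

**Finite randomness.** Let $s$ be the total stake, including the noise $\xi$. Implement step 3 with one uniform variable $U\in[0,1]$: between $i$ and $i+1$, choose $i$ exactly when $Us_i+(1-U)s_{i+1}<0$.

The outcome is then determined by the signs of fewer than $2n$ quantities, namely all $s_i$ and all $Us_i+(1-U)s_{i+1}$. Given the signals, each has density at most $2/\sigma$. Truncating $U$ and all $\xi_i/\sigma$ to $\ell$ binary digits moves each quantity by $O(M2^{-\ell})$. So does carrying out the arithmetic to precision $2^{-\ell}$.

Hence some $\ell=O(\log(M/\varepsilon))$ changes $I$ with probability at most $\varepsilon/(4M)$. The left side of (7) then increases by at most $\varepsilon/2$.

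**Secure evaluation.** Each agent draws a private uniform $\ell$-bit seed for $U$ and for each $\xi_i$. The values actually used are the bitwise XORs of all agents' seeds.

For $j=1,\dots,r$, the agents use the Fact to compute the $j$-th binary digit of $I$. Their inputs are their stakes and seeds at the at most $4j$ indices queried in the first $j$ rounds, together with their seeds for $U$. The earlier digits determine these indices. The circuit replays the first $j$ rounds of the protocol in Section 5, including any early stop, and outputs only the digit. It has size $\mathrm{poly}(M,\log(1/\varepsilon))$, which gives the communication bound.

**Views.** Let $\zeta_a$ denote the seeds of agent $a$. The evaluations use independent randomness. By the Fact, the law of $W_a$ given $Y$, all signals and all seeds depends only on $(V_a,\zeta_a,I)$. Thus
$$
\mathbb E[Y\mid W_a]=\mathbb E[Y\mid V_a,\zeta_a,I].
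$$
The seeds $\zeta_a$ are independent of the tuple formed by $Y$, the signals and the XORs, and this tuple determines $I$. Therefore $\mathbb E[Y\mid W_a]=\mathbb E[Y\mid V_a,I]$. The theorem follows with $B=p_I$. ∎

### A.9 Proof of Theorem 8

For sets $A$ and $D$ of values of $X$ and $V$, let
$$
F(A,D)=\mathbb E\big[(u(1,Y)-u(0,Y))\,\mathbf 1\{X\in A,\ V\in D\}\big].
$$
Let $\mathcal V$ be the range of $V$, and start with the set $\mathcal R=\{x:F(x,\mathcal V)\ge0\}$.

Choose $A\subseteq\mathcal R$ and $D\subseteq\mathcal V$ to minimize $F(A,D)$. If the minimum is below $-\varepsilon/2$, create the message "$X\in A$". The reply to it is decision $0$ if $V\in D$, and decision $1$ otherwise. Remove $A$ from $\mathcal R$ and repeat.

After such a message and its reply, neither party gains by overriding:

- By minimality, $F(A,v)\le0$ for $v\in D$ and $F(A,v)\ge0$ for $v\notin D$. So the reply is optimal for the decision maker.
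- By minimality, $F(x,D)\le0$ for every $x\in A$. It follows that $F(x,\mathcal V\setminus D)=F(x,\mathcal V)-F(x,D)\ge0$. So either reply is optimal for the classifier.

When the process stops, create the message "$X\in\mathcal R$", with reply $1$. This reply is optimal for the classifier by the definition of $\mathcal R$. The decision maker can gain at most $-\min_DF(\mathcal R,D)\le\varepsilon/2$ by overriding it.

Treat the set $\{x:F(x,\mathcal V)<0\}$ in the same way, with the two decisions exchanged. In total, the decision maker can gain at most $\varepsilon$, and the classifier can gain nothing.

The chosen rectangles $A\times D$ are disjoint, and each has $|F(A,D)|>\varepsilon/2$. Since $|u(1,Y)-u(0,Y)|\le1$, there are at most $2/\varepsilon$ of them. With the two final messages, this gives at most $2/\varepsilon+2$ messages. ∎
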